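# Drifting Games with $\ell_q$-Bounded Moves: Porous Medium Potentials and the $F$ Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In the standard drifting game, the adversary may move each chip by at most one unit per round. We ask what happens if only the average $q$-th power of the moves is bounded, so that the adversary can decide which chips to spend its effort on. For $q\ge 2$ we show that the minimax loss converges to $\mathbb P(F_{q',q}\ge 2\gamma)$. Here $\gamma$ is the usual scaling parameter, and $F_{q',q}$ has Fisher's $F$ distribution with the conjugate exponents $q'$ and $q$ as its degrees of freedom. The Gaussian tail found by Wang and Kohn is the endpoint $q=\infty$ of this formula. For $q<2$ the loss tends to one. The optimal potentials come from the dipole solution of the porous medium equation. They also give the asymptotically exact tail bound for martingales whose increments are bounded in $L^q$, and a sharp inequality for Itô integrals.

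## 1 Introduction

This paper finds the asymptotic minimax loss, and asymptotically optimal strategies for both sides, in a family of drifting games whose move set couples the chips. For $\mathbf z\in\mathbb R^N$ and $1\le q<\infty$, write
$$\|\mathbf z\|_q=\Big(\frac1N\sum_{i=1}^N|z_i|^q\Big)^{1/q}.$$
The game has $N$ chips, initially at $0$, and parameters $\delta\in[0,1]$ and $R\ge0$. It lasts $T$ rounds. In each round,

- the player chooses a probability vector $\mathbf p\in\mathbb R^N$;
- the adversary displaces the chips by a vector $\mathbf z$ with $\|\mathbf z\|_q\le1$ and $\mathbf p\cdot\mathbf z\ge\delta$.

The player's loss is the fraction of chips that finish in $(-\infty,-R]$. We denote its minimax value by $\Lambda_q$. As $T\to\infty$ we hold fixed
$$r=\frac{R+\delta T}{\sqrt T}>0,\qquad\text{or equivalently}\qquad \gamma=\frac{r^2}{2}.$$
When $R=0$, this is boosting with real-valued weak hypotheses normalized in $\ell_q$ on the training sample.

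Drifting games are due to Schapire [2001], who abstracted them from boost-by-majority [Freund 1995]. Freund and Opper [2002] studied their scaling limits. Mukherjee and Schapire [2010] treated moves in $[-1,1]$, and Luo and Schapire [2014] used such games to design online learning algorithms. Our starting point is the work of Wang and Kohn [2022]. Their games V2 ($R=0$) and V4 ($\delta=0$) are the case $q=\infty$ of the game above. For $N$ at least a suitable power of $T$, they prove
$$\Lambda_\infty\to\frac2{\sqrt\pi}\int_{\sqrt\gamma}^\infty e^{-x^2}\,dx.\tag{1}$$
Their Appendix E considers move sets that are not products and derives, heuristically, a PDE in $N$ space variables. It does not determine the loss for any such set, and we know of no later work that does.

Let $q'=q/(q-1)$. Recall that $F_{d_1,d_2}$ is the ratio of independent variables $\chi^2_{d_1}/d_1$ and $\chi^2_{d_2}/d_2$, where $d_1,d_2>0$ need not be integers. Define
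$$\Psi_q(r)=\mathbb P(F_{q',q}\ge r^2)=\frac{\int_r^\infty u^{q'-1}(u^2+q-1)^{-(q+q')/2}\,du}{\int_0^\infty u^{q'-1}(u^2+q-1)^{-(q+q')/2}\,du}.\tag{2}$$

**Theorem 1.** *Fix $r>0$ and let $N,T\to\infty$, with no relation between them. Then*
$$\Lambda_q\to\Psi_q(r)\quad\text{if }2\le q<\infty,\qquad\qquad\Lambda_q\to1\quad\text{if }1\le q<2.$$
*If $q>2$ and $\beta=1-2/q$, there is a constant $C=C(q,r)$ such that, for all $N$ and $T$,*
$$\Psi_q(r)-C\big(T^{-\beta/14}+N^{-1/8}\big)\ \le\ \Lambda_q\ \le\ \Psi_q(r)+C\,T^{-\beta/(2+\beta)}.\tag{3}$$

Since $F_{1,\infty}=\chi_1^2$, the formula becomes (1) at $q=\infty$. Two other elementary cases are
$$\Psi_2(r)=\frac1{1+r^2},\qquad \Psi_4(r)=1-\frac{u^{2/3}(5-2u)}3\quad\text{with }u=\frac{r^2}{r^2+3}.$$
At $r=3$ the losses for $q=2,4,\infty$ are about $0.1$, $0.037$ and $0.0027$.

The same potentials solve two extremal problems for martingales.

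**Theorem 2.** *Let $2<q<\infty$ and $r>0$. Then*
$$\lim_{T\to\infty}\ \sup\ \mathbb P\Big(\max_{j\le T}S_j\ge r\sqrt T\Big)=\Psi_q(r),$$
*where the supremum is over martingales with $S_0=0$ and $\mathbb E|S_j-S_{j-1}|^q\le1$ for all $j$. The supremum satisfies the bounds (3) without the term $N^{-1/8}$. The same holds with $S_T$ in place of $\max_j S_j$.*

**Theorem 3.** *Let $2<q<\infty$. If $M_t=\int_0^t\xi_s\,dB_s$ is an Itô integral with $\int_0^\infty(\mathbb E|\xi_t|^q)^{2/q}\,dt\le1$, then*
$$\mathbb P\Big(\sup_tM_t\ge r\Big)\le\Psi_q(r)\qquad\text{for all }r>0.$$
*For each $r$, some such integral attains equality.*

The best previous estimates that we know in this setting come from moment inequalities. Lesigne and Volný [2001] found the correct order of polynomial decay. The inequality of Rio [2009], whose counterpart for Itô integrals goes back to Zakai [1967], gives the tail bound $(q-1)^{q/2}r^{-q}$. Theorems 2 and 3 identify the optimal bound at every $r$. Even as $r\to\infty$, it is smaller by a factor that grows like $\sqrt{\pi q/2}$ (Section 5). The endpoint $\Psi_2$ is Cantelli's bound, whose maximal version is due to Marshall [1960].

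Several ingredients are borrowed. We follow Wang and Kohn in verifying an explicit, time-shifted potential by Taylor expansion. The link between power costs on volatility and the porous medium equation appears in the martingale transport theory of Huesmann and Trevisan [2019]. Backhoff-Veraguas and Zhang [2024] optimize such costs over martingales that end in $\{0,1\}$. Those two papers work in continuous time with a prescribed terminal law, whereas the terminal law here is free. The dipole solution is due to Barenblatt and Zel'dovich [1957]; see also Vázquez [2007].

Section 2 explains the main ideas. Sections 3 and 4 give the potentials for $q>2$ and $q\le2$, and Section 5 discusses applications. The proofs are in Appendices A–C.

## 2 The Main Ideas

### 2.1 The Centered Game

Let $W_q(r)=W_q(r;N,T)$ be the minimax loss of the following *centered game*. The chips start at $r\sqrt T$, the moves satisfy $\|\mathbf z\|_q\le1$ and $\mathbf p\cdot\mathbf z\ge0$, and the loss is the fraction of chips that finish in $(-\infty,0]$. Clearly $W_q$ is nonincreasing in $r$.

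In the original game, add $R+\delta\cdot(\text{number of rounds left})$ to every position. The chips now start at $r\sqrt T$ and move by $\mathbf z'=\mathbf z-\delta\mathbf 1$. Every legal move has $\mathbf p\cdot\mathbf z'\ge0$ and $\|\mathbf z'\|_q\le1+\delta$. Conversely, every $\mathbf z'$ with $\mathbf p\cdot\mathbf z'\ge0$ and $\|\mathbf z'\|_q\le1-\delta$ comes from a legal move. Rescaling gives, for $\delta<1$,
$$W_q\Big(\frac r{1-\delta}\Big)\le\Lambda_q\le W_q\Big(\frac r{1+\delta}\Big).\tag{4}$$
Since $\delta\le r/\sqrt T$, it suffices to study $W_q$.

### 2.2 The Relevance of the Porous Medium Equation

This subsection and the next are motivation only. To decouple the chips, drop the norm constraint and charge the adversary $\lambda|z|^q$ for moving a chip by $z$. Let $f(x,n)$ be the net value of a chip at $x$ with $n$ rounds left. If first-order terms cancel, Taylor expansion suggests
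$$\partial_nf=\sup_z\Big\{\tfrac12f''z^2-\lambda|z|^q\Big\}=\text{const}\cdot(f'')_+^m,\qquad m=\frac q{q-2}.$$
Thus $v=f''$ solves the porous medium equation $\partial_nv=\text{const}\cdot(v^m)''$ on $x>0$. The loss is a step function, so the initial value of $v$ is the derivative of a point mass. The corresponding solution is the dipole, which is explicit.

Each price $\lambda$ gives the upper bound $f(r\sqrt T,T)+\lambda T$. The $F$ distribution appears when we minimize over $\lambda$.

### 2.3 Keeping the Adversary in the Ball

The supremum above tells the adversary how far to move each chip. The difficulty is that these moves must lie in the $\ell_q$ ball in every round, whatever the player does.

Our adversary cancels the first-order terms of three potentials at once: the optimal one, and two with slightly different prices. The optimal potential then evolves predictably, and the other two satisfy upper bounds. By convexity, this determines the derivative of the potential with respect to the price. By self-similarity, that derivative is a known multiple of the cost of the *next* move. We obtain a recursion which forces every move to have norm at most $1+o(1)$.

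### 2.4 Notation

We write $\langle u_i\rangle=\frac1N\sum_iu_i$ and $u_+=\max(u,0)$. Primes on $f$ denote derivatives in $x$. The constant $C$ may change from line to line. It depends only on $q$ and $r$, and is uniform for $r$ in compact subsets of $(0,\infty)$.

## 3 The Game with $q>2$

### 3.1 Potentials

Set
$$\beta=1-\frac2q,\qquad a=1+\beta=\frac2{q'},\qquad I=\int_0^1(1-u^a)^{q/2}\,du,\qquad c=\frac{(q-1)^{q/2}}{qI}.$$
Define $G(y)=1$ for $y\le0$, and
$$G(y)=\frac1I\int_y^\infty(1-u^a)_+^{q/2}\,du\qquad\text{for }y\ge0.$$
This function is continuous and nonincreasing. It is convex on $[0,\infty)$ and vanishes on $[1,\infty)$. At the corner we use the convention $G'(0)=G''(0)=0$.

Let $\varphi(y)=y^{1/q}(1-y^a)^{1/2}$ on $[0,1]$, let $\varphi=0$ elsewhere, and put $H=\varphi^q/I$. Since $aq/2=q-1$, differentiation gives, for all $y$,
$$G''(y)=\frac{q-1}I\,\varphi(y)^{q-2},\qquad -yG'(y)=H(y).\tag{5}$$

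For $k,n>0$, our potential and step size are
$$f_k(x,n)=G(\eta_nx),\qquad \sigma(x,n)=\Big(\frac Tn\Big)^{1/q}\frac{\varphi(\eta_nx)}{k\sqrt{q-1}},\qquad\text{where }\ \eta_n=\frac k{\sqrt n}\Big(\frac nT\Big)^{1/q}.$$
The corresponding price is $\lambda=ck^q/T$. Note that $\eta_n$ is proportional to $n^{-\beta/2}$. The definitions and (5) give
$$\partial_nf_k=\frac{\beta}{2n}H(\eta_nx),\qquad \tfrac12f_k''\,\sigma^2=\frac{H(\eta_nx)}{2n},\qquad \eta_n\sigma\le n^{-1/2},\tag{6}$$
and
$$H(\eta_nx)=qck^q\,\frac nT\,\sigma(x,n)^q.\tag{7}$$
The best choice of $k$ turns out to be
$$k=\frac{y_*}r,\qquad y_*=\Big(\frac{r^2}{r^2+q-1}\Big)^{1/a}.\tag{8}$$

### 3.2 Strategies

The player uses the weights
$$p_i\ \propto\ -f_k'(x_i,n)\ \propto\ \begin{cases}\big(1-(\eta_nx_i)^a\big)_+^{q/2}&x_i>0,\\ 0&x_i\le0.\end{cases}\tag{9}$$
Here $n$ is the number of rounds left after the current one, plus a shift $\tau$. If all these numbers vanish, the player may use any $\mathbf p$. Theorem 7 gives the resulting upper bound.

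The adversary moves all but at most four chips by $\pm\sigma(x_i,n)$, shrunk by a common factor close to one. The signs and the exceptional moves are chosen to satisfy four linear equations. Theorem 8 gives the construction and the resulting lower bound.

## 4 The Game with $q\le2$

For $1<q\le2$ we use the time-independent potential $(1-\eta x)_+^q$, of the polynomial type familiar from online learning [Cesa-Bianchi and Lugosi 2003]. At $q=2$ it gives $W_2(r)\le1/(1+r^2)$ with no error term. The matching lower bound follows by letting $q$ decrease to $2$ in Theorem 8.

For $q<2$ the adversary gains by dividing the chips into groups and attacking one group at a time. It thereby captures almost every chip when $R+\delta T$ is of order $\sqrt T$. If $1<q<2$, the player can still make the loss small once $R+\delta T$ is a large multiple of $T^{1/q}$. See Theorem 9.

## 5 Applications

### 5.1 Boosting with $\ell_q$-Normalized Weak Hypotheses

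Consider $N$ examples with labels $Y_i\in\{\pm1\}$. Given weights $\mathbf p$, the weak learner returns real predictions $g_t(i)$ with
$$\langle|g_t(i)|^q\rangle\le1,\qquad\sum_ip_iY_i\,g_t(i)\ge\delta.$$
As in Wang and Kohn's continuous boosting game, the final classifier is the sign of the unweighted sum $\sum_tg_t$, and ties count as errors. Setting $z_i=Y_ig_t(i)$ gives our game with $R=0$.

Hence, for $q\ge2$ and fixed $\delta^2T$, the minimax training error converges to $\mathbb P(F_{q',q}\ge\delta^2T)$. The error $\varepsilon$ is reached when $\delta^2T$ equals the upper $\varepsilon$-quantile of $F_{q',q}$.

*Remark.* The weights (9) have bounded support. The booster ignores examples with very negative margins, as it does for $q=\infty$. For finite $q$ it also ignores those with large positive margins.

### 5.2 The Tail Constant for Martingales

Lemma 5 and its proof show that $\Psi_q(r)\le cr^{-q}$ for all $r$, and that $r^q\Psi_q(r)\to c$ as $r\to\infty$. So $c$ is the best constant in a bound of the form $\text{const}\cdot r^{-q}$, both in Theorem 3 and for the limit in Theorem 2.

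This is smaller than the constant $(q-1)^{q/2}$ from the moment inequalities by the factor $qI$. For $q=4$ it replaces $9$ by $5$. The substitution $u=v/\sqrt q$ in the definition of $I$ gives $qI\sim\sqrt{\pi q/2}$ as $q\to\infty$.

## 6 Conclusions

For every finite $q\ge1$, we have determined the limiting loss of the drifting game with $\ell_q$-bounded moves at the diffusive scale. For $q\ge2$ the answer is a single family of $F$ tails, running from Cantelli's bound to the doubled Gaussian tail. We have not optimized the error exponents in (3). We also leave open the exact limit for $1<q<2$ at the scale $T^{1/q}$.

## Appendix A. Theorems and Proofs for $q>2$

We begin with three lemmas about the potential. The first verifies the PDE.

**Lemma 4.** *For all $k,n>0$ and $x,z\in\mathbb R$,*
$$\tfrac12f_k''(x,n)\,z^2-\partial_nf_k(x,n)\le\frac{ck^q}T|z|^q,$$
*with equality when $|z|=\sigma(x,n)$.*

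*Proof.* Put $\varphi=\varphi(\eta_nx)$ and $w=k\sqrt{q-1}\,(n/T)^{1/q}|z|$. By (5) and (6), the left side equals
$$\frac{\varphi^{q-2}w^2-\beta\varphi^q}{2nI}.$$
Young's inequality gives $\varphi^{q-2}w^2\le\beta\varphi^q+\frac2qw^q$. Equality holds when $w=\varphi$, that is, when $|z|=\sigma(x,n)$. Finally, $w^q/(qnI)=ck^q|z|^q/T$. ∎

The second identifies the value.

**Lemma 5.** *For $k$ and $y_*$ as in (8),*
$$H(y_*)=qck^q,\qquad G(y_*)+ck^q=\min_{\kappa>0}\big\{G(\kappa r)+c\kappa^q\big\}=\Psi_q(r).$$

*Proof.* We have $1-y_*^a=(q-1)y_*^a/r^2$ and $a+2/q=2$. Hence $\varphi(y_*)^2=(q-1)k^2$, which is the first identity. By (5), it says that the convex function $\kappa\mapsto G(\kappa r)+c\kappa^q$ is stationary at $\kappa=k$. So $k$ is a minimizer.

Call the minimum $V(r)$. By stationarity, and since $2q/a=qq'=q+q'$,
$$-V'(r)=-kG'(y_*)=\frac{qck^q}r=qc\;r^{q'-1}(r^2+q-1)^{-(q+q')/2}.$$
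Also $V=G(y_*)+H(y_*)/q$. As $r\to0$ we have $y_*\to0$ and $V\to1$. As $r\to\infty$ we have $y_*\to1$ and $V\to0$. Comparison with (2) gives $V=\Psi_q$. ∎

The third controls the Taylor remainder, including the effect of the corner at $0$.

**Lemma 6.** *Let $k>0$, $n\ge1$ and $f=f_k$. Define $\mathcal E$ by*
$$f(x+z,n)-f(x,n+1)=f'(x,n)z+\tfrac12f''(x,n)z^2-\partial_nf(x,n)+\mathcal E.$$
*Then, for all $x$ and $z$,*
$$\mathcal E\le C\big(|\eta_nz|^{2+\beta}+n^{-2}\big).$$
*If $x>0$ or $z=0$, then also*
$$\mathcal E\ge-C\big(|\eta_nz|^{2+\beta}+n^{-2}+|\eta_nz|\,\mathbf 1_{\{x>0>x+z\}}\big).$$
*Here $C$ depends only on $q$.*

*Proof.* If $x\le0$, then $\mathcal E=f(x+z,n)-1$. This is nonpositive, and it is zero when $z=0$.

Let $x>0$. Put $\tilde G(y)=G(y)+(-y)_+/I$, which continues $G|_{[0,\infty)}$ linearly to the left. This function is $C^2$ on $\mathbb R$. Its second derivative is
$$\frac{q-1}I\,y^\beta(1-y^a)^{(q-2)/2}\quad\text{on }[0,1],$$
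and zero elsewhere. Because $a\ge1$ and $(q-2)/2\ge\beta$, the second derivative is $\beta$-Hölder on $\mathbb R$. Expanding $\tilde G$ at $\eta_nx>0$ gives
$$f(x+z,n)=f(x,n)+f'z+\tfrac12f''z^2+O(|\eta_nz|^{2+\beta})-\frac{\eta_n}I(-x-z)_+,$$
where $0\le(-x-z)_+\le|z|\mathbf 1_{\{x+z<0\}}$.

With $y=\eta_nx$, (6) gives
$$\partial_n^2f=-\frac{2\beta H(y)+\beta^2yH'(y)}{4n^2}.$$
Both $H(y)$ and $yH'(y)$ are bounded for $y>0$. Hence $f(x,n+1)=f(x,n)+\partial_nf(x,n)+O(n^{-2})$. Subtracting the two expansions proves the lemma. ∎

From now on $k$ is given by (8). We first prove the upper bound.

**Theorem 7.** *In the centered game, the strategy (9) with $\tau=\lceil T^{2/(2+\beta)}\rceil$ has loss at most $\Psi_q(r)+CT^{-\beta/(2+\beta)}$, for every $N$ and every adversary.*

*Proof.* Index the rounds by $n=T+\tau-1,\dots,\tau$. Since $n\le2T$, we have $\eta_n\le Cn^{-1/2}$. The constraint $\mathbf p\cdot\mathbf z\ge0$ gives $\langle f_k'(x_i,n)z_i\rangle\le0$. Since $2+\beta\le q$, we also have $\langle|z_i|^{2+\beta}\rangle\le1$. By Lemmas 4 and 6,
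$$\langle f_k(x_i+z_i,n)\rangle-\langle f_k(x_i,n+1)\rangle\le\frac{ck^q}T+Cn^{-1-\beta/2}.$$
The final potential dominates the loss. By (6), the initial potential satisfies $f_k(r\sqrt T,T+\tau)\le G(y_*)+C\tau/T$. Summing over the $T$ rounds bounds the loss by
$$G(y_*)+ck^q+C\big(\tau/T+\tau^{-\beta/2}\big).$$
Lemma 5 and the choice of $\tau$ finish the proof. ∎

We turn to the lower bound.

**Theorem 8.** *In the centered game, the adversary has a strategy that forces a loss of at least $\Psi_q(r)-C(T^{-\beta/14}+N^{-1/8})$ against every player.*

*Proof.* Set
$$\varepsilon=\max\big(T^{-\beta/7},N^{-1/4}\big),\qquad\tau=\lceil\varepsilon T\rceil,\qquad h=\varepsilon^{3/2}.$$
We must force a loss of $\Psi_q(r)-C\sqrt\varepsilon$, so we may assume that $\varepsilon$ is small. In particular $h\le\frac12$ and $\tau+1\le2\varepsilon T<T$. Our choices ensure that
$$\tau^{-1}\le\tau^{-1/2}\le\tau^{-\beta/2}\le\varepsilon^{(7-\beta)/2}\le\varepsilon^3,\qquad \frac1N\sum_{n=\tau}^{T-1}\frac1n\le\frac1{\varepsilon N}\le\varepsilon^3.\tag{10}$$

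We first describe an auxiliary play that ignores the norm constraint. Start from $x_i^T=r\sqrt T$. For $n=T-1,\dots,\tau$, define
$$\sigma_i^n=\sigma(x_i^{n+1},n),\qquad b_n=\langle(\sigma_i^n)^q\rangle,\qquad K_n=\frac1T\sum_{j=n}^{T-1}b_j,$$
and put $K_T=0$. If $n>\tau$, the adversary receives $\mathbf p$ and sets $\mathbf x^n=\mathbf x^{n+1}+\mathbf z^n$. Here $\mathbf z^n$ is any extreme point of the polytope
$$|z_i|\le\sigma_i^n\ \ (i\le N),\qquad\mathbf p\cdot\mathbf z=0,\qquad\sum_if_{\rho k}'(x_i^{n+1},n)\,z_i=0\ \ \text{for }\rho\in\{1-h,1,1+h\}.\tag{11}$$
The auxiliary play ends at $\mathbf x^{\tau+1}$.

The polytope is compact and contains $\mathbf 0$. At an extreme point, $|z_i|=\sigma_i^n$ for all but at most four indices. Indeed, if five indices had $|z_i|<\sigma_i^n$, some nonzero vector supported on them would satisfy the four equations, and we could perturb $\mathbf z$ along it in both directions. This is the usual rounding argument from discrepancy theory [Beck and Fiala 1981]. Note also that a chip in $(-\infty,0]$ never moves again, because $\sigma$ vanishes there.

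*Step 1: the three potentials.* Let $Q_n(\rho)=G(\rho y_*)+c\rho^qk^qK_n$. We claim that, for $\tau<n\le T$,
$$\langle f_{\rho k}(x_i^n,n)\rangle\le Q_n(\rho)+C\varepsilon^3\qquad(\rho=1\pm h),\tag{12}$$
$$\langle f_k(x_i^n,n)\rangle\ge Q_n(1)-C\varepsilon^3.\tag{13}$$
At $n=T$ both hold with no error. In round $n$, the first-order terms in Lemma 6 average to zero by (11), and $|\eta_nz_i^n|\le n^{-1/2}$ by (6). Lemmas 4 and 6, applied with $\rho k$ in place of $k$, show that the left side of (12) increases by at most
$$c\rho^qk^qb_n/T+Cn^{-1-\beta/2}.$$
Summing and using (10) proves (12).

For (13), Lemma 4 is an equality for every chip with $|z_i^n|=\sigma_i^n$. For each of the at most four others, $\frac12f_k''(z_i^n)^2$ falls short of $\frac12f_k''(\sigma_i^n)^2$ by at most $C/n$, by (6). Let $\nu_n$ be the fraction of chips that pass from $(0,\infty)$ to $(-\infty,0)$ in round $n$. By Lemma 6, the left side of (13) increases by at least
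$$\frac{ck^qb_n}T-C\Big(n^{-1-\beta/2}+\frac1{nN}+\frac{\nu_n}{\sqrt\tau}\Big).$$
Each chip crosses at most once, so $\sum_n\nu_n\le1$. Now (10) gives (13). Since $f_k\le1$, (13) also shows that $K_n\le C$ for $\tau<n\le T$.

*Step 2: the cost of the next move.* Fix $n$ with $\tau\le n<T$. Put $Q=Q_{n+1}$ and
$$A(\rho)=\langle f_{\rho k}(x_i^{n+1},n)\rangle=\langle G(\rho\eta_nx_i^{n+1})\rangle.$$
The function $A$ is convex and differentiable for $\rho>0$, because $G$ is so on $(0,\infty)$ and the terms with $x_i^{n+1}\le0$ are constant.

By (6) and (10), changing the time argument from $n+1$ to $n$ alters each potential by at most $C/n\le C\varepsilon^3$. Moreover, $|Q''|\le C$ on $[\frac12,\frac32]$, and $\varepsilon^3=h^2$. Convexity, (12) and (13) therefore give, for both signs,
$$\pm hA'(1)\le A(1\pm h)-A(1)\le Q(1\pm h)-Q(1)+Ch^2\le\pm hQ'(1)+Ch^2.$$
Thus $|A'(1)-Q'(1)|\le Ch$. By (5), (7) and Lemma 5,
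$$A'(1)=-qck^q\,\frac nT\,b_n,\qquad Q'(1)=-qck^q\,(1-K_{n+1}).$$
Since $H$ is bounded, (7) also gives $b_n/T\le C/n\le Ch$. We conclude that
$$\big|(n+1)b_n-T(1-K_{n+1})\big|\le ChT.\tag{14}$$

*Step 3: solving the recursion.* Let $u_n=T(1-K_n)/n$, the unspent budget per remaining round. Then $u_T=1$ and $nu_n=(n+1)u_{n+1}-b_n$. By (14),
$$|b_n-u_{n+1}|\le\frac{ChT}{n+1},\qquad|u_n-u_{n+1}|=\frac{|u_{n+1}-b_n|}n\le\frac{ChT}{n(n+1)}.$$
Summing the second inequality gives $|u_n-1|\le ChT/\tau\le C\sqrt\varepsilon$ for $\tau\le n\le T$. Hence
$$|b_n-1|\le C\sqrt\varepsilon\quad(\tau\le n<T),\qquad 1-K_{\tau+1}\le C\varepsilon.\tag{15}$$

*Step 4: the final positions.* Let $y_i=\eta_\tau x_i^{\tau+1}$. We use (13) at $n=\tau+1$ and change the time argument as in Step 2. Together with (15), Lemma 5 and (7), this gives
$$\langle G(y_i)\rangle\ge\Psi_q(r)-C\varepsilon,\qquad\langle H(y_i)\rangle=qck^q\,\frac\tau T\,b_\tau\le C\varepsilon.$$
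On $(0,\infty)$ the function $|G'|$ is nonincreasing and vanishes beyond $1$. So $G(y)\le|G'(y)|=H(y)/y$ for $y>0$. Consequently, for all real $y$,
$$G(y)\le\mathbf 1_{\{y\le\sqrt\varepsilon\}}+H(y)/\sqrt\varepsilon.$$
It follows that a fraction at least $\Psi_q(r)-C\sqrt\varepsilon$ of the chips have $y_i\le\sqrt\varepsilon$. Since $\eta_\tau\ge k/\sqrt T$, these chips satisfy $x_i^{\tau+1}\le\sqrt{\varepsilon T}/k$.

*Step 5: making the moves legal.* We have found a constant $C_1$, uniform for $r$ in compact sets, with two properties:

- every auxiliary move has $\|\mathbf z^n\|_q\le b_n^{1/q}\le\mu:=1+C_1\sqrt\varepsilon$;
- a fraction at least $\Psi_q(r)-C_1\sqrt\varepsilon$ of the chips end at least $(r-C_1\sqrt\varepsilon)\sqrt T$ to the left of their starting point.

Suppose the actual game starts at $r_0\sqrt T$. Take $C_1$ valid on $[r_0,r_0+1]$, and run the auxiliary play with $r=\mu r_0+C_1\sqrt\varepsilon$. This lies in that interval when $\varepsilon$ is small. In the actual game, play the moves $\mathbf z^n/\mu$, and then play $\mathbf 0$ in the remaining rounds.

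These moves are legal, and the chips in the second property finish in $(-\infty,0]$. Since $\Psi_q$ is locally Lipschitz, the loss is at least $\Psi_q(r_0)-C\sqrt\varepsilon$. ∎

Theorems 7 and 8, together with (4) and $\delta\le r/\sqrt T$, prove (3) for $T\ge4r^2$. Smaller $T$ are covered by enlarging $C$.

## Appendix B. Theorems and Proofs for $q\le2$

**Theorem 9.**

*(a) If $1<q\le2$ and $d=rT^{1/2-1/q}$, then $W_q(r)\le(1+d^{q'})^{1-q}$ for all $N$ and $T$.*

*(b) As $N,T\to\infty$, we have $W_2(r)\to1/(1+r^2)$.*

*(c) If $1\le q<2$, then $W_q(r)\to1$ as $N,T\to\infty$.*

*Proof.* (a) The function $\psi(u)=u_+^q$ satisfies $|\psi'(u+v)-\psi'(u)|\le q|v|^{q-1}$. Integrating gives
$$\psi(u+v)\le\psi(u)+\psi'(u)v+|v|^q.$$
Let $\kappa=d^{q'-1}/(1+d^{q'})$ and $\eta=\kappa T^{-1/q}$. The player chooses $p_i\propto\psi'(1-\eta x_i)$, or any $\mathbf p$ if these numbers all vanish. Then $\langle\psi(1-\eta x_i)\rangle$ increases by at most $\eta^q$ per round, and its final value dominates the loss. So the loss is at most
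$$(1-\kappa d)^q+\kappa^q=(1+d^{q'})^{1-q}.$$

(b) Part (a) gives the upper bound. For $s>2$ we have $\|\mathbf z\|_2\le\|\mathbf z\|_s$, so $W_2\ge W_s$. Theorem 8 then gives $\liminf W_2(r)\ge\Psi_s(r)$. As $s\downarrow2$, dominated convergence in (2) gives $\Psi_s(r)\to\Psi_2(r)=1/(1+r^2)$.

(c) Fix an integer $J$. Form $J$ disjoint groups of $N'=\lfloor N/J\rfloor$ chips and $J$ disjoint blocks of $T'=\lfloor T/J\rfloor$ rounds. During block $j$ the adversary moves only group $j$. It normalizes the player's weights on that group, using uniform weights if they vanish. It then follows an optimal strategy for the $\ell_2$ game on $N'$ chips, with every move multiplied by $J^{1/q}$.

These moves satisfy $\mathbf p\cdot\mathbf z\ge0$ and $\|\mathbf z\|_q^q\le JN'/N\le1$. Therefore
$$W_q(r;N,T)\ge\frac{JN'}N\,W_2\big(rJ^{-1/q}\sqrt{T/T'};\,N',T'\big).$$
By (b) and monotonicity in $r$, we get $\liminf W_q(r)\ge1/(1+r^2J^{1-2/q})$. Now let $J\to\infty$. ∎

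The remaining cases of Theorem 1 follow from (b), (c) and (4), because $W_q$ is monotone in $r$ and the limits are continuous in $r$.

## Appendix C. Proofs for Martingales

*Proof of Theorem 2.* For the upper bound, stop $r\sqrt T-S_j$ when it first enters $(-\infty,0]$. The stopped process is a martingale whose increments have $q$-th moments at most one. Repeat the proof of Theorem 7 with expectations in place of averages over chips. The first-order terms vanish by the martingale property, and all other estimates are unchanged.

For the lower bound, run the strategy of Theorem 8 against uniform weights. The polytope (11) is symmetric, so $-\mathbf z$ is an extreme point whenever $\mathbf z$ is. In each round, select an extreme point by a fixed rule and multiply it by an independent fair sign. The conclusions of Theorem 8 hold for every sequence of signs.

Choose a chip uniformly, independently of the signs, and let $-S_j$ be its displacement after $j$ rounds. Then $S$ is a martingale for the filtration generated by the chosen chip and the signs. Every move is legal, so $\mathbb E|S_j-S_{j-1}|^q\le1$. Moreover, $\mathbb P(S_T\ge r\sqrt T)$ equals the expected loss. Theorem 8 with $N\to\infty$ gives the lower bound, for $S_T$ and hence for the maximum. ∎

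*Proof of Theorem 3.* We use the potentials with $T=1$. On $x\ge0$ they agree with $\tilde G(\eta_nx)$, which is $C^2$ in $x$ and $C^1$ in $n$. So Itô's formula applies to nonnegative processes.

Let $X$ be $r-M$, stopped when it reaches $0$. Put $v_t=(\mathbb E|\xi_t|^q)^{1/q}$. For $\tau>0$, use the deterministic clock
$$n(t)=\tau+\int_t^\infty v_s^2\,ds.$$
Where $0<v_t<\infty$, Lemma 4 with $z=\xi_t/v_t$ bounds the drift of $f_k(X_t,n(t))$ by $ck^qv_t^2|\xi_t/v_t|^q$, which has mean $ck^qv_t^2$. Where $v_t=0$ the drift vanishes almost surely. The stochastic integral has mean zero, since $f_k'$ is bounded for $n\ge\tau$. As $f_k$ is nondecreasing in $n$,
$$\mathbb P(X_t=0)\le\mathbb E f_k(X_t,n(t))\le f_k(r,1+\tau)+ck^q.$$
Let $\tau\to0$ and $t\to\infty$. By Lemma 5, $M$ reaches $r$ with probability at most $\Psi_q(r)$. Applying this at levels increasing to $r$ proves the inequality for $\sup_tM_t$.

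For equality, consider
$$dX_t=\sigma(X_t,1-t)\,dB_t,\qquad X_0=r,\qquad0\le t<1.$$
After the time change $t=1-e^{-u}$, the coefficient becomes $e^{-u/2}\sigma(x,e^{-u})$, which is bounded and continuous. An equation with such a coefficient has a weak solution [Stroock and Varadhan 1979, Section 6.1]. Since $\sigma(0,\cdot)=0$, it remains a solution when stopped at $0$. So we may take $X\ge0$.

Let $b(t)=\mathbb E\,\sigma(X_t,1-t)^q$ and $K(t)=\int_0^tb(s)\,ds$. Itô's formula and Lemma 4, applied with $\rho k$ in place of $k$, give
$$\mathbb E\,G(\rho\eta_{1-t}X_t)\le G(\rho y_*)+c\rho^qk^qK(t)\qquad\text{for all }\rho>0,$$
with equality at $\rho=1$. Both sides are differentiable in $\rho$, since $H$ is bounded. Their derivatives at $\rho=1$ must therefore agree. By (7) and Lemma 5, this says that
$$(1-t)\,b(t)=1-K(t).$$
Hence $(1-K(t))/(1-t)$ is constant, so $K(t)=t$ and $b\equiv1$. (This agrees with the constant-speed property of optimal martingales in Huesmann and Trevisan [2019, Lemma 3.2].)

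In particular, $X$ is bounded in $L^2$ and has a limit $X_1\ge0$. The process $M=r-X$, held constant after time $1$, satisfies the hypothesis of the theorem. As $t\to1$,
$$\mathbb E\,G(\eta_{1-t}X_t)=G(y_*)+ck^qt\ \to\ \Psi_q(r).$$
On the event $\{X_1>0\}$ we have $G(\eta_{1-t}X_t)\to0$, because $\eta_{1-t}\to\infty$. Since $0\le G\le1$, it follows that $\mathbb P(M_1=r)=\mathbb P(X_1=0)\ge\Psi_q(r)$. ∎
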